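# Biconditional Events, Chains and Networks: Exact Probability Bounds for $n$-Conditional Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of the biconditional event $AB|(A\vee B)$ is the Jaccard index of $A$ and $B$. The $n$-conditional event of Gilio and Sanfilippo extends this notion to $n$ events. We ask what coherence implies about an $n$-conditional when some biconditionals, built on logically independent events, have been assessed. For a chain with probabilities $p_1,\dots,p_n$, the exact lower bound for the biconditional of the two ends is $\min_h\max(0,\,p_1\cdots p_h+p_{h+1}\cdots p_n-1)$. This improves on the iterated triangle inequality for the Jaccard distance, and we extend it to trees. Our main result concerns an arbitrary connected network of positive lower bounds on biconditionals, with a conclusion involving $k$ of its events. The exact lower bound is the value of a linear program on these $k$ events alone, whose constraints come from the chains joining them. At most $2k-2$ chains are needed, whatever the size of the network, and this number is optimal for every $k\ge2$. Finally, we characterize the coherent precise assessments on a loop, and the graphs on which coherence can be checked loop by loop.

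## 1. Introduction

In probabilistic default reasoning an inference rule raises two questions. The first is whether premises of probability 1 force a conclusion of probability 1, which is Adams' p-entailment [1]. The second is how much probability the conclusion keeps when the premises are uncertain. Both can be studied in the setting of coherence, where conditioning events may have probability zero [4, 5, 7].

Gilio and Sanfilippo [8] answered the second question for quasi conjunction and quasi disjunction, and found that the bounds are t-norms and t-conorms. They showed that the biconditional event $AB|(A\vee B)$ is the quasi conjunction of $A|B$ and $B|A$, and that its probability is the Hamacher product of theirs (see also [16]). They then introduced the $n$-conditional event $A_1\cdots A_n|(A_1\vee\dots\vee A_n)$, in order to explain the Loop rule of [12]. For this event they considered p-entailment only.

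A biconditional expresses that two events usually go together. Suppose that we know this, to given degrees, for certain pairs of events. *With what probability must a chosen group of these events go together, and which premises are responsible for the bound?*

The known answer is the triangle inequality for the Jaccard distance, which goes back to Marczewski and Steinhaus [14] (see [11] for short proofs and [3] for a recent extension to lattices). It gives the Łukasiewicz t-norm along every chain of premises. This bound is exact for two steps, but we shall see that it is not exact for three. A related problem has been studied for networks in which both $P(A|B)$ and $P(B|A)$ are assessed on each edge. Amarger, Dubois and Prade [2] gave sound but incomplete propagation rules, and T. Lukasiewicz [13] gave exact ones for trees. In our problem only the Hamacher product of the two values is constrained, and the network may contain any number of cycles.

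We begin with some notions on coherence and $n$-conditionals (Section 2). We then obtain the exact lower bound for trees, and in particular for chains (Section 3). For an arbitrary connected network of lower bounds, we prove that all the events which do not occur in the conclusion can be eliminated. What remains of them is a family of linear inequalities attached to chains (Section 4). If the conclusion involves $k$ events, at most $2k-2$ of these inequalities determine the bound, and for some networks $2k-2$ chains are necessary (Section 5 and Appendix A). In particular, the bound for a biconditional always follows from two chains, while one is not always enough. We next characterize coherence on loops (Section 6), and we close with some open questions (Section 7).

Two techniques are borrowed from other fields. Uncrossing a family of sets into a laminar one is standard in network design [6, 10], and our extension of a model imitates McShane's formula for Lipschitz functions [15]. The elimination of events has an additive analogue in the parsimonious property of Goemans and Bertsimas [9]. All the results can also be read as statements on the Jaccard index of sets in a finite measure space, and on its multiway version [17].

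## 2. Some Preliminary Notions

### 2.1. Basic notions on coherence

The conditional event $E|H$, with $H\ne\emptyset$, is true on $EH$, false on $E^cH$ and void on $H^c$. We use two standard facts about assessments on a finite family of conditional events [4, 5].

**(C1)** An assessment is coherent if and only if it is the restriction of a full conditional probability on the finite algebra generated by the events involved. The axioms of conditional probability are preserved under limits, so the coherent assessments form a compact set.

**(C2)** The coherent extensions of a coherent assessment to one further conditional event form a nonempty closed interval.

The Łukasiewicz t-norm is $T_L(x_1,\dots,x_n)=\max(0,\,1-\sum_i(1-x_i))$. Its value on the empty family is 1. It is associative and never exceeds any of its arguments.

### 2.2. Biconditional and $n$-conditional events

Throughout, $V$ is a finite set and the events $A_v$, $v\in V$, are logically independent.

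**Definition 1** ([8]). For $S\subseteq V$ with $|S|=n\ge2$, the *$n$-conditional event* on $S$ is
$$B_S=\bigwedge_{v\in S}A_v\ \Big|\ \bigvee_{v\in S}A_v .$$
For $n=2$ it is called a *biconditional event*.

The premises will be the biconditionals $B_e$, where $e$ ranges over the edges of a simple graph $G=(V,E)$.

**Remark 1.** The quasi conjunction of a family is false if some member is false, void if all members are void, and true otherwise. If $G$ is connected, the quasi conjunction of the $B_e$ is therefore $B_V$. So we are studying the Quasi And rule under logical dependencies among its premises. Connectedness is needed here. For the same reason, the derangement in the generalized Loop rule of [8] must be a single cycle: for $(2,1,4,3)$ the quasi conjunction is true on $A_1A_2A_3^cA_4^c$, where the 4-conditional is false.

A *model* is a finite measure space with sets $A_v$ of positive measure. We may take the space to be atomless, and we ignore null sets. We write
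$$m_v=\mu(A_v),\qquad J(S)=\frac{\mu(\bigcap_{v\in S}A_v)}{\mu(\bigcup_{v\in S}A_v)} .$$
Clearly $J(S)\ge J(S')$ when $S\subseteq S'$. For two events,
$$m_u+m_v=(1+J(uv))\,\mu(A_u\cup A_v).\tag{1}$$

The next lemma shows that zero probabilities need no separate treatment.

**Lemma 1.** *An assessment on a family of events $B_S$ is coherent if and only if there is a model with $P(B_S)=J(S)$ for every member of the family.*

*Proof.* A model gives a probability under which all the conditioning events have positive probability, so the assessment is coherent.

Conversely, let $P$ be a full conditional probability extending the assessment. We argue by induction on $|V|$. Put $\mu_0=P(\cdot\,|\bigvee_{v\in V}A_v)$ and $W=\{v:\mu_0(A_v)>0\}$, which is not empty. If $S$ meets $W$, then $P(B_S)$ is the ratio $J(S)$ computed from $\mu_0$, and this ratio is 0 unless $S\subseteq W$. Use $\mu_0$ for the events in $W$. For the events in $V\setminus W$, use a model given by induction, placed on a disjoint space. ∎

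## 3. Lower and Upper Bounds for Trees of Biconditional Events

Let $G$ be a tree with at least two vertices, and let $p_e\in[0,1]$ for each edge $e$. For adjacent vertices $u,w$, and for any vertex $r$, define
$$\tau(w|u)=T_L\big(p_{ww'}\,\tau(w'|w):\ w'\sim w,\ w'\neq u\big),\qquad \tau(r)=T_L\big(p_{rw}\,\tau(w|r):\ w\sim r\big).$$
Thus $\tau(r)$ is computed from the leaves to the root $r$, using the product along edges and $T_L$ at vertices. For a fixed root, this is the lower bound recursion of [13] in the special case where every child implies its parent. We show that the worst case for biconditionals is always of this form, for a suitable root.

**Theorem 1.** *Let $G$ be a tree, and let $K\subseteq V$ contain all its leaves. Every assessment $P(B_e)=p_e$, $e\in E$, is coherent. Moreover:*

*(i) its least coherent extension to $B_K$ is $l=\min_{r\in V}\tau(r)$, and the bound $P(B_K)\ge l$ remains valid under the weaker premises $P(B_e)\ge p_e$;*

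*(ii) its coherent extensions to $B_V$ form the interval $[\,l,\ \min_e p_e\,]$.*

*Proof.* *Coherence and the upper bound.* Let $t=\min_ep_e$. In every model $J(V)\le t$. Take a set $I$ of measure $t$ and a disjoint circle of length $1-t$, and let each $A_v$ be the union of $I$ with a half circle. As one half circle is rotated relative to another, the index $J$ of the two events decreases continuously from 1 to $t$. Proceeding from a root, we can therefore obtain $J(e)=p_e$ on all edges. An edge with $p_e=t$ carries complementary half circles, so $J(V)=t$.

*Validity of the lower bound.* Take a model with $J(e)\ge p_e$ for all $e$. It suffices to show that $J(V)\ge l$. We may assume $l>0$. Since $l$ is continuous in the $p_e$, we may also assume that all $p_e<1$.

All the values of $\tau$ are positive, so no truncation at 0 occurs in the recursion. For an edge $uw$ with probability $p$ we have
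$$\tau(u)=\tau(u|w)+p\,\tau(w|u)-1.\tag{2}$$
Root the tree at a vertex $r$ with $\tau(r)=l$. We claim that $\tau(u|w)\le\tau(w|u)$ whenever $u$ is the parent of $w$. For $u=r$ this follows from (2), since
$$0\ge\tau(r)-\tau(w)=(1-p)\big(\tau(r|w)-\tau(w|r)\big).$$
If the claim holds for $u,w$ and $w'$ is a child of $w$, then
$$\tau(w|w')\le\tau(u|w)\le\tau(w|u)\le\tau(w'|w).$$
This proves the claim.

Write $\tau_r=l$, and $\tau_w=\tau(w|u)$ when $u$ is the parent of $w$. By (2) and the claim, $l\le\tau(u)\le(1+p)\tau_w-1$, that is,
$$1+l-\tau_w\le p\,\tau_w.\tag{3}$$
For the edge $e=uw$, put $x_e=\mu(A_u\setminus A_w)$ and $y_e=\mu(A_w\setminus A_u)$. The premise says that $x_e+py_e\le(1-p)m_u$. Using $m_w=m_u-x_e+y_e$ and (3), we get
$$x_e+l\,y_e+(1-\tau_w)m_w=(1-\tau_w)m_u+\tau_wx_e+(1+l-\tau_w)y_e\le(1-p\,\tau_w)m_u .$$
We sum over all edges. For each $u$, the numbers $1-p_{uw}\tau_w$ add up to $1-\tau_u$ as $w$ ranges over the children of $u$. Hence $\sum_e(x_e+l\,y_e)\le(1-l)m_r$, and
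$$\mu\Big(\bigcap_vA_v\Big)\ge m_r-\sum_ex_e\ge l\Big(m_r+\sum_ey_e\Big)\ge l\,\mu\Big(\bigcup_vA_v\Big).$$

*Attainment of the lower bound.* By (C1) we may assume that all $p_e>0$. Root the tree at a minimizer $r$ and define $\tau_v$ as above. We construct sets $I_v\subseteq A_v$ with $\mu(I_v)=\tau_vm_v$, starting from any such pair at $r$.

Given the pair at $u$, cover $A_u\setminus I_u$ by subsets $Z_w$ of measures $(1-p_{uw}\tau_w)m_u$, one for each child $w$. This is possible by the definition of $\tau_u$, and the $Z_w$ are disjoint if $\tau_u>0$. Put $I_w=A_u\setminus Z_w$, and choose $A_w$ with $I_w\subseteq A_w\subseteq A_u$ and $m_w=p_{uw}m_u$.

Then $J(e)=p_e$ on every edge, and $I_u=\bigcap_wI_w$ whenever $u$ has children. At a childless vertex $I_v=A_v$. Thus $\bigcap_{v\in K}A_v=I_r$, and $J(K)=0$ if $l=0$.

If $l>0$, then $\bigcup_{v\in K}A_v=A_r$. This is clear if $r\in K$. Otherwise $r$ has two children $w,w'$, with $I_w\cup I_{w'}=A_r$, and each of $I_w,I_{w'}$ is contained in the event of some leaf. So $J(K)=l$.

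The same construction applies to $K=V$, and (ii) follows from (C2). ∎

### 3.1. The Case of a Chain

When $G$ is a path, the root splits the premises into an initial part and a final part. With empty products equal to 1, we define
$$\Lambda(p_1,\dots,p_n)=\min_{0\le h\le n}T_L\big(p_1\cdots p_h,\ p_{h+1}\cdots p_n\big).\tag{4}$$

**Corollary 1.** *Given $P(B_{\{i-1,i\}})=p_i$ for $i=1,\dots,n$, the least coherent extension to $B_{\{0,n\}}$ is $\Lambda(p_1,\dots,p_n)$. If all $p_i=p$, it equals $\max(0,\ p^{\lfloor n/2\rfloor}+p^{\lceil n/2\rceil}-1)$.*

**Remark 2.** For $n=2$ we have $\Lambda=T_L$, which is the triangle inequality. For $n\ge3$ and all $p_i\in(0,1)$, one of the two products in (4) has at least two factors. Hence $\Lambda>1-\sum_i(1-p_i)$, and the iterated triangle inequality is never an equality.

The bound also depends on the order of the premises:
$$\Lambda(0.9,0.9,0.5)=0.31,\qquad\Lambda(0.9,0.5,0.9)=0.35,$$
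whereas $T_L$ gives $0.3$ in both cases. So $\Lambda$ is not the extension of any t-norm.

**Example 1.** Let all $p_i=0.9$. The triangle inequality gives no information after 10 steps. The exact bound is then still about $0.18$, and it first vanishes after 14 steps. For $p_i=1-d/n$ and $n\to\infty$, the bound tends to $\max(0,\,2e^{-d/2}-1)$, in place of $\max(0,1-d)$.

## 4. Lower Bounds for Networks of Biconditional Events

We now allow cycles and, as is usual for defaults, we read the premises as lower bounds.

**Definition 2.** A *network* is a simple graph $G=(V,E)$ with numbers $p_e\in(0,1]$. Given a set $K\subseteq V$ of $k\ge2$ *terminals*, we denote by $\ell$ the minimum of $P(B_K)$ over all coherent assessments such that $P(B_e)\ge p_e$ for every $e\in E$. A *chain* is a path whose ends are distinct terminals and which contains no other terminal.

The minimum exists by (C1). It is 0 if two terminals lie in different components, and components without terminals are irrelevant. We therefore assume that $G$ is connected.

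### 4.1. Chain Inequalities

**Lemma 2.** *Let $i=v_0,v_1,\dots,v_n=j$ be a walk, and consider a model with $J(v_{r-1}v_r)\ge p_r>0$ for $r=1,\dots,n$. For any $h\in\{1,\dots,n\}$, put*
$$a=\frac1{p_1\cdots p_{h-1}},\qquad b=\frac1{p_{h+1}\cdots p_n},\qquad c=1+p_h .$$
*Then*
$$a\,m_i+b\,m_j\ \ge\ c\,\mu(A_i\cup A_j).\tag{5}$$

*Proof.* Suppose that $J(uv)\ge p$, and let $x=\mu(A_u\setminus A_v)$. Then $m_u-x\ge p(m_v+x)$, so $m_u/p\ge m_v+2x$.

Let $u=v_{h-1}$ and $w=v_h$. Iterating this inequality from each end of the walk gives
$$a\,m_i\ge m_u+2\mu(A_i\setminus A_u),\qquad b\,m_j\ge m_w+2\mu(A_j\setminus A_w).$$
By (1), $m_u+m_w\ge c\,\mu(A_u\cup A_w)$. Since $c\le2$, adding these inequalities yields (5). ∎

We call a chain with one marked edge a *link*, and we call (5) its *chain inequality*. Note that $a,b\ge1$ and $1<c\le2$.

A chain inequality involves only terminal events. For each proper subset $D\subsetneq K$, let $C_D$ be the constituent on which $A_i$ is false for $i\in D$ and true for $i\in K\setminus D$. Normalize the model so that the numbers $\lambda_D=\mu(C_D)$ add up to 1. Then
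$$J(K)=\lambda_\emptyset,\qquad m_i=\sum_{D\not\ni i}\lambda_D,\qquad U_{ij}:=\mu(A_i\cup A_j)=\sum_{D\not\supseteq\{i,j\}}\lambda_D .$$
For a link $q$ with ends $i,j$, put
$$f_q(D)=(c-a-b)+a\,[i\in D]+b\,[j\in D]-c\,[i,j\in D],$$
where brackets denote indicators. Then (5) reads $\sum_D\lambda_Df_q(D)\le0$. Every model of the premises therefore gives a solution of the system
$$(\Sigma)\qquad \sum_{D\subsetneq K}\lambda_Df_q(D)\le0\ \text{ for every link }q,\qquad\sum_{D\subsetneq K}\lambda_D=1,\qquad\lambda_D\ge0 .$$

**Remark 3.** The converse is false. Take a star with three terminal leaves and all $p_e=1/2$. Three incompatible, equally probable terminal events satisfy every chain inequality. But for any event $A_0$ at the centre,
$$\sum_iJ(0i)\le\sum_i\frac{\mu(A_0\cap A_i)}{m_0}\le1,$$
so the three premises cannot all hold. We will show that solutions of this kind never lower the minimum of $\lambda_\emptyset$.

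### 4.2. Laminar Solutions

Two sets $D,D'$ *overlap* if $D\cap D'$, $D\setminus D'$ and $D'\setminus D$ are all nonempty. A family with no overlapping pair is *laminar*. A laminar family of nonempty proper subsets of $K$ has at most $2k-2$ members.

**Lemma 3.** *For every link $q$ and all $D,D'\subsetneq K$,*
$$f_q(D)+f_q(D')\ \ge\ f_q(D\setminus D')+f_q(D'\setminus D).$$
*The inequality is strict if $c<2$ and $D\cap D'$ contains an end of $q$.*

*Proof.* Consider the difference between the two sides. It is 0 if neither end lies in $D\cap D'$. It is at least $2a-c$ if only $i$ does, and at least $2b-c$ if only $j$ does. It is $2(a+b-c)$ if both do. Now use $a,b\ge1$ and $c\le2$. ∎

The next result is the converse which failed in Remark 3, now under a laminarity assumption.

**Proposition 1.** *Let $G$ be connected, and let $\lambda$ be a solution of $(\Sigma)$ whose support is laminar. Then there is a model with $J(e)\ge p_e$ for all $e\in E$ and $\mu(C_D)=\lambda_D$ for all $D\subsetneq K$.*

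*Proof.* Represent the $C_D$ by disjoint intervals of lengths $\lambda_D$. This defines $A_i$ for $i\in K$.

Marking the last edge of a chain from $i$ to $j$ gives $am_i+m_j\ge cU_{ij}\ge cm_j$. As $c>1$, $m_j>0$ implies $m_i>0$. By connectedness all the $m_i$ are positive.

*Step 1: an increasing family of sets above each terminal.* The sets of the support which contain $i$ are nested, say $D_1\subset D_2\subset\cdots$. For $m_i\le s\le1$, let $F_i(s)$ be obtained from $A_i$ by adding $C_{D_1},C_{D_2},\dots$ in this order, each from left to right, until the measure is $s$.

Let $i\ne j$. By laminarity, the sets containing both $i$ and $j$ come last in both lists. Hence $F_i(U_{ij})=F_j(U_{ij})=A_i\cup A_j$, and $F_i(s)=F_j(s)$ for $s\ge U_{ij}$. It follows that, for any $i,j\in K$, at least one of the following holds:

(a) $F_i(s)$ and $F_j(t)$ are nested;

(b) $i\ne j$, $s<U_{ij}$, $t<U_{ij}$, and $F_i(s)\cup F_j(t)=A_i\cup A_j$.

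*Step 2: the remaining events.* Let $\pi(Q)$ be the product of the $p_e$ along a path $Q$. For $v\notin K$, let $s_v$ be the minimum of $m_i/\pi(Q)$ over all paths $Q$ which go from a terminal $i$ to $v$ and contain no other terminal.

We can choose minimizing paths $Q_v$, starting at terminals $i(v)$, so that they form a forest with one terminal in each tree. Indeed, this is a shortest path forest for the lengths $-\log p_e$ and the initial labels $\log m_i$, where no path may enter a terminal. For $v\in K$ put $i(v)=v$ and $s_v=m_v$, and let $Q_v$ be the trivial path. Now define
$$A_v=F_{i(v)}\big(\min(s_v,1)\big),\qquad v\in V .$$
The terminal events are unchanged.

*Step 3: the premises hold.* Let $vw$ be an edge with probability $p$, and put $i=i(v)$, $j=i(w)$. If $i\ne j$, then $Q_v$, the edge $vw$ and the reverse of $Q_w$ form a chain. Marking $vw$, we get
$$s_v+s_w\ge(1+p)\,U_{ij}.\tag{6}$$

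We claim that $s_v\ge p\,s_w$. There are three cases.

- If $w\notin K$, the claim follows from the minimality of $s_w$.
- If $w\in K$ and $i=j$, then $s_v\ge m_i=s_w$.
- If $w\in K$ and $i\ne j$, the claim follows from (6), since $U_{ij}\ge m_j=s_w$.

By symmetry $s_w\ge p\,s_v$, and both inequalities survive truncation at 1.

In case (a), $J(vw)$ is the ratio of the smaller measure to the larger one, so $J(vw)\ge p$. In case (b) no truncation has occurred, and by (1) and (6),
$$J(vw)=\frac{s_v+s_w}{U_{ij}}-1\ge p .\qquad∎$$

### 4.3. The Exact Lower Bound

**Theorem 2.** *For every connected network and every set $K$ of at least two terminals,*
$$\ell=\min\{\lambda_\emptyset:\ \lambda\text{ is a solution of }(\Sigma)\}.$$
*The minimum is attained by a solution with laminar support.*

*Proof.* By Lemmas 1 and 2, $\ell$ is at least the minimum on the right.

Among the solutions attaining that minimum, choose one which minimizes $\sum_D|D|\lambda_D$. Suppose that two sets $D,D'$ in its support overlap. Move a small mass $\varepsilon$ from $D$ to $D\setminus D'$, and the same mass from $D'$ to $D'\setminus D$. By Lemma 3 the result is still a solution. The value $\lambda_\emptyset$ is unchanged, while $\sum_D|D|\lambda_D$ decreases. This is a contradiction, so the support is laminar.

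Proposition 1 and Lemma 1 now give a coherent assessment which satisfies the premises and has $P(B_K)=\lambda_\emptyset$. ∎

**Remark 4.** The chains need not be listed. Let $\pi_{iv}$ be the largest product of probabilities along a walk from $i$ to $v$. Consider the inequalities
$$\frac{m_i}{\pi_{iv}}+\frac{m_j}{\pi_{jw}}\ge(1+p_{vw})\,U_{ij},$$
for distinct terminals $i,j$ and edges $vw$. They are valid by Lemma 2, and they imply all the chain inequalities. So $\ell$ is obtained from $k$ shortest path computations and a linear program with $2^k-1$ unknowns and at most $k(k-1)|E|$ such inequalities. The direct formulation has $2^{|V|}-1$ unknowns.

## 5. Further Aspects on Networks: from the Bound on the Conclusion to the Premises Which Determine It

In a metric space, the best bound on the distance between two points of a network comes from one shortest path. This fails for biconditionals.

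**Example 2.** Let $A_1,A_2,A_3,A_4$ be the events that four friends attend a meeting, and let $K=\{1,2\}$. Assume the lower bounds
$$p_{13}=0.8,\quad p_{32}=0.5,\quad p_{14}=0.5,\quad p_{42}=0.8 .$$
Each of the two chains from 1 to 2 gives the bound $0.3$. With $U_{12}=1$, the four chain inequalities are
$$1.25\,m_1+m_2\ge1.5,\quad m_1+1.25\,m_2\ge1.5,\quad m_1+2m_2\ge1.8,\quad 2m_1+m_2\ge1.8 .$$
The first two imply $m_1+m_2\ge4/3$, and $m_1=m_2=2/3$ satisfies all four. Since $\lambda_\emptyset=m_1+m_2-1$, Theorem 2 gives $\ell=1/3$.

The next result shows that a third chain would never be needed, and gives the corresponding number for every $k$.

**Theorem 3.** *Let $k\ge2$.*

*(i) In every connected network with $k$ terminals there are at most $2k-2$ links whose inequalities imply $\lambda_\emptyset\ge\ell$ for every probability vector $\lambda$. Hence the premises lying on at most $2k-2$ chains give the same lower bound as the whole network.*

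*(ii) There is a connected network with $k$ terminals and exactly $2k-2$ chains, pairwise edge-disjoint, in which deleting any edge lowers $\ell$.*

*Proof.* Part (ii) is proved in Appendix A. For (i) we may assume $\ell>0$.

Suppose first that all $p_e<1$. Put $\gamma_q=-f_q(\emptyset)=a+b-c\ge0$. In the unknowns $x_D=\lambda_D/\lambda_\emptyset$, indexed by the nonempty proper subsets of $K$, Theorem 2 becomes
$$\frac1\ell-1=\max\Big\{\sum_Dx_D:\ x\ge0,\ \ \sum_Dx_Df_q(D)\le\gamma_q\text{ for every }q\Big\}.$$
Write $f_y=\sum_qy_qf_q$. By linear programming duality,
$$\frac1\ell-1=\min\Big\{\sum_qy_q\gamma_q:\ y\ge0,\ \ f_y(D)\ge1\text{ for }\emptyset\ne D\subsetneq K\Big\}.$$
Let $y$ be an optimal vertex, and call a nonempty proper subset $D$ *tight* if $f_y(D)=1$. Since $y$ is a vertex, the number of its positive coordinates is at most the number of tight sets.

Suppose that two tight sets $D,D'$ overlap, and take $i\in D\cap D'$. We have $f_y(\{i\})\ge1$, while $f_q(\{i\})=-\gamma_q\le0$ if $i$ is not an end of $q$. So $i$ is an end of some link with $y_q>0$. The strict form of Lemma 3 gives
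$$2=f_y(D)+f_y(D')>f_y(D\setminus D')+f_y(D'\setminus D)\ge2,$$
which is absurd. Thus the tight sets form a laminar family, and at most $2k-2$ of the $y_q$ are positive.

If a probability vector $\lambda$ satisfies the inequalities of these links, then
$$1-\lambda_\emptyset\le\sum_{D\ne\emptyset}\lambda_Df_y(D)\le\lambda_\emptyset\sum_qy_q\gamma_q=\lambda_\emptyset\Big(\frac1\ell-1\Big).$$
This says that $\lambda_\emptyset\ge\ell$.

In the general case, replace each $p_e$ by $\rho p_e$, with $\rho<1$, and call $\ell_\rho$ the resulting bound. There are finitely many links, so one set of at most $2k-2$ links works along a sequence $\rho\uparrow1$. The inequalities of these links for the original $p_e$ are stronger, so they imply $\lambda_\emptyset\ge\ell_\rho$ along the sequence. Every limit point of the corresponding optimal solutions solves $(\Sigma)$. Hence $\liminf\ell_\rho\ge\ell$, which completes the proof. ∎

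## 6. Loops of Biconditional Events and Coherence

We return to precise assessments. On a loop, coherence is decided by a single inequality.

**Theorem 4.** *Let $n\ge3$, and let $p_1,\dots,p_n$ be the values assigned to the consecutive edges of a cycle, numbered so that $p_n$ is a smallest one. The assessment is coherent if and only if*
$$p_n\ge\Lambda(p_1,\dots,p_{n-1}).$$

*Proof.* Necessity is Corollary 1.

For sufficiency, consider the path formed by the first $n-1$ edges, and let $e$ be the remaining edge. By (C2), the coherent extensions to $B_e$ form an interval, whose left end is $\Lambda(p_1,\dots,p_{n-1})$. By Theorem 1(ii), the path has a model with $J(V)=\min_{i<n}p_i\ge p_n$. In this model $J(e)\ge J(V)\ge p_n$. So the interval contains $p_n$. ∎

A chain together with its conclusion is a loop. Theorem 4 therefore determines all the coherent extensions in Corollary 1, including the largest one. It also tells us on which graphs the loop condition is a complete test.

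**Corollary 2.** *For a simple graph $G$ the following are equivalent:*

*(a) every assessment on $\{B_e:e\in E\}$ which is coherent on each cycle of $G$ is coherent;*

*(b) no edge of $G$ lies on two cycles.*

*Proof.* (b) ⇒ (a). Every block with an edge is a single edge or a cycle, so it has a model. Two models which share only the vertex $v$ can be joined as follows. Rescale them so that $m_v=1$, take the product of the two measures on $A_v$, and take the disjoint union outside $A_v$. Different components are placed on disjoint spaces.

(a) ⇒ (b). Suppose that an edge lies on two cycles. Then two vertices are joined by three internally disjoint paths. By contracting some of their edges we obtain four classes $u,v,x,y$, with edges $uv,ux,xv,uy,yv$. Every other vertex forms a class of its own. Assign the value

- $1$ to the edges inside a class;
- $3/4$ to the edges joining $x$ to $u$, $u$ to $v$, or $v$ to $y$;
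- $1/2$ to all other edges.

On any cycle, the values different from 1 are either absent, or two equal values, or at least three values not exceeding $3/4$. The function $\Lambda$ is nondecreasing and is unaffected by arguments equal to 1. Since $\Lambda(3/4,3/4)=1/2$, every cycle is coherent by Theorem 4.

In a model of the whole assessment, the events of each class would coincide. We have
$$\mu(A_x\cap A_v)\ge\mu(A_x\cap A_u)+\mu(A_u\cap A_v)-m_u .$$
By (1), this reads
$$\tfrac13(m_x+m_v)\ge\tfrac37(m_x+m_v+2m_u)-m_u,$$
that is, $m_x+m_v\le\frac32m_u$. As $m_x\ge\frac34m_u$, we get $m_v\le\frac34m_u$. The same argument for $y,v,u$ gives $m_u\le\frac34m_v$, a contradiction. ∎

## 7. Conclusions

We have determined how lower probability bounds pass from biconditional events to an $n$-conditional event. On trees the exact bound combines the product and Łukasiewicz t-norms, and on a chain of three or more premises it is no longer a t-norm. On an arbitrary connected network, the bound for a conclusion on $k$ events is determined by at most $2k-2$ chain inequalities, and this number is optimal. For precise assessments we have characterized coherence on loops, and the graphs on which it reduces to coherence on loops.

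Two problems remain open. One is to find exact bounds from precise assessments on general graphs, where by Corollary 2 even coherence is not decided loop by loop. The other is to allow premises which are themselves $n$-conditionals with $n\ge3$. The extension in Proposition 1 uses the fact that each premise involves only two events.

## Appendix A. A network which needs $2k-2$ chains

We prove Theorem 3(ii). Let $K=\{1,\dots,k\}$ and $[j]=\{1,\dots,j\}$. Let $\mathcal L$ consist of the $k$ singletons and the sets $[2],\dots,[k-1]$.

**Coordinates.** Let $X$ be the space of real vectors $(x_D)$ supported on $\mathcal L\cup\{\emptyset\}$. On $X$ define
$$m_i=\sum_{D\not\ni i}x_D\quad(1\le i\le k),\qquad M_j=\sum_{D\not\supseteq[j]}x_D\quad(2\le j\le k).$$
Then $U_{ij}=M_j$ for $i<j$, and $M_k$ is the total mass. These $2k-1$ functions are coordinates on $X$, because
$$x_{\{1\}}=M_2-m_1,\qquad x_{\{j\}}=M_j-m_j\quad(2\le j\le k),$$
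$$x_{[j]}=M_{j+1}-M_j\quad(2\le j<k),\qquad x_\emptyset=\sum_im_i-\sum_jM_j .$$

Put $d_j=2k+j$, and let $x^*\in X$ have the coordinates
$$m_1^*=d_2+2(k-2),\qquad m_k^*=d_k,\qquad M_k^*=2d_k-1,$$
$$m_j^*=2d_j-1,\qquad M_j^*=2d_j\qquad(2\le j<k).$$
The formulas above show that $x^*_\emptyset=1$, and that $x^*_D$ is a positive integer for every $D\in\mathcal L$. In particular, $m_i^*\le M_j^*-1$ for $i\le j$.

**The network.** For terminals $i<j$, and numbers $s,t\in(M_j^*-1,M_j^*)$ with $s+t=2M_j^*-1$, consider a chain with three edges and probabilities
$$p_1=\frac{m_i^*}s,\qquad p_2=\frac{s+t}{M_j^*}-1,\qquad p_3=\frac{m_j^*}t .$$
All three lie in $(0,1)$. At $x^*$, the inequality of the first edge has slack $(M_j^*-s)(1/p_2-p_1)>0$, and likewise the inequality of the third edge is strict. On $X$, the inequality of the middle edge is a positive multiple of $\Phi\ge0$, where
$$\Phi=\theta\,\frac{m_i}{m_i^*}+(2-\theta)\frac{m_j}{m_j^*}-2\,\frac{M_j}{M_j^*},\qquad\theta=\frac{2s}{s+t}.$$
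Note that $\Phi(x^*)=0$.

Consider the pairs $(j-1,j)$ for $2\le j\le k$ and $(1,j)$ for $3\le j\le k$. Join each pair other than $(1,k)$ by one such chain, with $s=t$. Join $(1,k)$ by two chains, with $s=M_k^*-\frac14$ and $s=M_k^*-\frac34$. All inner vertices are distinct. The resulting network has exactly $2k-2$ chains, and it stays connected after the deletion of any edge.

The $2k-2$ forms $\Phi_q$ are linearly independent on $X$. Indeed, in a vanishing combination, the coefficients of $M_2,m_2,M_3,m_3,\dots,M_{k-1},m_{k-1}$ successively eliminate all chains except the two joining $(1,k)$. These two have different values of $\theta$.

Give weight $d_2$ to the pair $(1,2)$. For $j\ge3$, give weight $d_j-2$ to $(j-1,j)$ and weight 2 to $(1,j)$. Divide the weight of $(1,k)$ equally between its two chains. Calling these weights $w_q$ and comparing coefficients, we obtain on $X$
$$\sum_qw_q\Phi_q=\sum_im_i-\sum_{j<k}M_j-\frac{2d_k}{M_k^*}\,M_k=x_\emptyset-\frac{M_k}{M_k^*}.\tag{7}$$

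**The bound for the whole network.** By (7), there are positive multipliers $y_q$ on the middle links such that $f_y(D)=1$ for $D\in\mathcal L$ and $f_y(\emptyset)=1-M_k^*$.

We show by induction on $|D|$ that $f_y(D)\ge1$ for every nonempty $D\subsetneq K$. Let $D\notin\mathcal L$. If $1\notin D$, put $j=\min D$. If $1\in D$, put $j=\min(K\setminus D)$. In both cases $2\le j<k$, the set $[j]$ overlaps $D$, and $[j]\setminus D$ belongs to $\mathcal L$. Lemma 3 gives
$$f_y(D)\ge f_y(D\setminus[j])+f_y([j]\setminus D)-f_y([j])=f_y(D\setminus[j])\ge1 .$$
Every solution of $(\Sigma)$ therefore satisfies
$$0\ge\sum_D\lambda_Df_y(D)\ge1-M_k^*\lambda_\emptyset .$$
Hence $\ell\ge1/M_k^*$.

**Deleting an edge.** This destroys exactly one chain $q$. By linear independence, there are points $x\in X$ arbitrarily close to $x^*$ at which $\Phi_q<0$ and all the other forms vanish. Such a point, if close enough, is nonnegative and satisfies all the inequalities of the remaining chains. By (7) it has $x_\emptyset/M_k<1/M_k^*$. Theorem 2, applied to the smaller network, shows that its lower bound is less than $1/M_k^*$. ∎

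## References

[1] E. W. Adams, *The Logic of Conditionals*, Reidel, Dordrecht, 1975.

[2] S. Amarger, D. Dubois, H. Prade, Constraint propagation with imprecise conditional probabilities, in: Proc. UAI-91, Morgan Kaufmann, 1991, pp. 26–34.

[3] C. Bădică, A. Bădică, On the triangle inequality for the Jaccard distance in arbitrary lattices, arXiv:2608.18194, 2026.

[4] V. Biazzo, A. Gilio, A generalization of the fundamental theorem of de Finetti for imprecise conditional probability assessments, Int. J. Approx. Reason. 24 (2000) 251–272.

[5] G. Coletti, R. Scozzafava, *Probabilistic Logic in a Coherent Setting*, Kluwer, Dordrecht, 2002.

[6] G. Cornuéjols, J. Fonlupt, D. Naddef, The traveling salesman problem on a graph and some related integer polyhedra, Math. Programming 33 (1985) 1–27.

[7] A. Gilio, Probabilistic reasoning under coherence in System P, Ann. Math. Artif. Intell. 34 (2002) 5–34.

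[8] A. Gilio, G. Sanfilippo, Quasi conjunction, quasi disjunction, t-norms and t-conorms: probabilistic aspects, Information Sciences 245 (2013) 146–167; arXiv:1303.5016.

[9] M. X. Goemans, D. J. Bertsimas, Survivable networks, linear programming relaxations and the parsimonious property, Math. Programming 60 (1993) 145–166.

[10] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica 21 (2001) 39–60.

[11] S. Kosub, A note on the triangle inequality for the Jaccard distance, Pattern Recognition Letters 120 (2019) 36–38; arXiv:1612.02696.

[12] S. Kraus, D. Lehmann, M. Magidor, Nonmonotonic reasoning, preferential models and cumulative logics, Artif. Intell. 44 (1990) 167–207.

[13] T. Lukasiewicz, Probabilistic deduction with conditional constraints over basic events, J. Artif. Intell. Res. 10 (1999) 199–241.

[14] E. Marczewski, H. Steinhaus, On a certain distance of sets and the corresponding distance of functions, Colloq. Math. 6 (1958) 319–327.

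[15] E. J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837–842.

[16] G. Sanfilippo, N. Pfeifer, D. E. Over, A. Gilio, Probabilistic inferences from conjoined to iterated conditionals, Int. J. Approx. Reason. 93 (2018) 103–118.

[17] M. J. Warrens, *Similarity Coefficients for Binary Data*, PhD thesis, Leiden University, 2008.
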